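\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{How Many Dense Hotspots Can One Macro Cell Stabilize?\\ Exact Equilibria in Energy Efficient Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When energy efficient small cells interfere with one another, their multi-carrier power control game may have no pure equilibrium. We show that a macro cell acting as a Stackelberg leader can create the missing equilibrium, and we determine up to a $\log\log$ factor how large a network it is guaranteed to stabilize. The network has a fixed number of carriers, a peak power limit, and $A$ mutually isolated hotspots of $n$ small cells each. Co-tier gains within a hotspot are arbitrary numbers of size $O(1/n)$. Direct and macro-to-small-cell links undergo independent Rayleigh fading. If $A=o(\log n/\log\log n)$, then with high probability any one prescribed macro power vector can be changed by $n^{-1+o(1)}$ so that the small cells have an exact, strict Nash equilibrium. In particular, a Stackelberg equilibrium exists. Two-carrier examples show that the exponent $-1$ is optimal, and that with $\log n$ hotspots every macro power vector may fail. We also give a randomized polynomial-time algorithm which, with high probability, finds an exact follower equilibrium that is nearly optimal for the leader.
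\end{abstract}

\section{Introduction}

A two-tier network places many small cells under one macro cell, on the same carriers. If each transmitter maximizes its own energy efficiency \cite{goodman}, its best response uses a single carrier \cite{meshkati}. Best responses are therefore discontinuous, and two users can already be left without a pure Nash equilibrium \cite{meshkati}. Hierarchical versions of the game have been studied for one carrier \cite{lasaulce}, for two users \cite{twouser}, and for users who hear only their predecessors in a fixed order \cite{multilevel}.

Haddad, Wiecek, Habachi and Hayel \cite{source} raise the question of how such networks scale, from sparse to dense and from small areas to large ones. They solve the Stackelberg game between a macro cell and its small cells when each small cell hears the macro cell alone. Once small cells also hear each other, backward induction can fail at its first step, because the followers may have no equilibrium to offer in reply to the leader.

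The general theory of large games does not resolve this. Weak interactions guarantee approximate pure equilibria \cite{kalai,lipschitz}. Exact ones exist in generic anonymous games with differentiable payoffs \cite{carmona}, but an interference network is not anonymous and the choice of a carrier is discrete. In sparse random network games, local obstructions can rule out pure equilibria \cite{pei}. Optimizing a leader against many interacting followers who play a pure equilibrium is hard even to approximate \cite{denittis}.

In this paper, we show that hierarchy restores existence in dense hotspots under Rayleigh fading, for every pattern of co-tier gains of size $O(1/n)$. No symmetry, potential function, light-load condition or nondegenerate mean-field limit is assumed. The leader controls only $K$ real numbers, yet a vanishing adjustment of them gives all followers an exact equilibrium (Props.~\ref{prop:main} and~\ref{prop:stack}). This works for up to $c\log n/\log\log n$ hotspots of $n$ cells, and can fail for $\log n$ hotspots (Prop.~\ref{prop:limit}). A nearly optimal adjustment can be found in polynomial time (Prop.~\ref{prop:algo}). We know of no earlier theorem in which a leader creates exact equilibria in this way.

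The proofs borrow sprinkling from random graph theory \cite{aks}, quantal response from \cite{qre}, and the exponential mechanism from \cite{mt}. That mechanism was applied to the selection of approximate equilibria in \cite{cummings}. We also use exposure in random order, as in \cite{radha}, and exhaustive sampling, as in \cite{akk,ks}.

\section{System Model}

There are $K\ge2$ carriers, one macro cell (the leader), and $A$ hotspots of $n$ small cells (the followers). Every transmitter has peak power $P$ on each carrier. The leader's power vector is $x\in X=[0,P]^K$, and that of follower $i$ is $p_i\in[0,P]^K$. On carrier $k$, the user of small cell $i$ has SINR
\begin{equation}\label{eq:sinr}
\gamma_i^k=\frac{g_i^kp_i^k}{I_i^k},\qquad
I_i^k=\nu_i^k+b_i^kx^k+\frac1n\sum_{j}h_{ij}^kp_j^k ,
\end{equation}
where $j$ ranges over the hotspot of $i$. Different hotspots do not interfere. The macro user hears all hotspots:
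\[
\gamma_0^k=\frac{g_0^kx^k}{\nu_0^k+\frac1n\sum_jh_{0j}^kp_j^k}.
\]
We fix a constant $L\ge1$ and make two assumptions.

\noindent{\bf (A1)} The noise levels $\nu_i^k,\nu_0^k\in[1/L,L]$ and the gains $h_{ij}^k,h_{0j}^k,g_0^k\in[0,L]$ are arbitrary deterministic numbers, with $h_{ii}^k=0$.

\noindent{\bf (A2)} The gains $g_i^k$ and $b_i^k$ are independent exponential random variables. Each $g_i^k$ has mean $1$, and each $b_i^k$ has mean in $[1/L,L]$.

Unit means are a normalization, obtained by dividing through by the direct path loss. The factor $1/n$ keeps total co-tier interference bounded as a hotspot becomes denser. It arises, for example, when the processing gain grows in proportion to $n$. The interference pattern of the dense model in \cite{source} is the case $n=1$. Unlike \cite{source}, we keep $K$ fixed and let the number of players grow. Players know the realized gains.

\section{Network Energy-Efficiency Analysis}

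Up to constant rate factors, the utilities in bits per joule are
\[
u_i=\frac{\sum_kf(\gamma_i^k)}{\sum_kp_i^k},\qquad u_0=\frac{\sum_kf(\gamma_0^k)}{\sum_kx^k},
\]
and they vanish at zero power. The efficiency function $f$ is $C^2$ with $f(0)=f'(0)=0$. The ratio $f(\gamma)/\gamma$ increases strictly up to a point $\gamma^*$ and then decreases strictly. The usual choice $f(\gamma)=(1-e^{-\gamma})^M$, $M\ge2$, qualifies. Since $f(\gamma)=O(\gamma^2)$ and $f'(\gamma)=O(\gamma)$ near zero, $u_0$ is Lipschitz in $x$ and in the interference at the macro user.

We recall the best response from \cite{meshkati}. The utility $u_i$ is a weighted average of the ratios $f(\gamma_i^k)/p_i^k$. The largest attainable ratio on a carrier is strictly increasing in its effective gain $g_i^k/I_i^k$. So follower $i$ picks a carrier $s_i$ of largest effective gain and sends
\begin{equation}\label{eq:power}
p_i^{s_i}=\min\{P,\ \gamma^*I_i^{s_i}/g_i^{s_i}\},\qquad p_i^k=0\quad(k\ne s_i).
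\end{equation}
As in \cite{meshkati,source}, a follower facing a tie uses one of the tied carriers.

\section{The Game Theoretic Formulation}

\subsection{The non-cooperative game among the small cells}

An \emph{assignment} $s$ gives a carrier to each follower. For each $x$ and $s$, equations \eqref{eq:sinr}--\eqref{eq:power} have a unique solution $p(s)$ (Lemma~\ref{lem:lip}). The assignment is a \emph{Nash equilibrium at $x$} if, under these powers, each follower's carrier has the largest effective gain. It is \emph{strict} if each of these maxima is unique. It is an \emph{$\varepsilon$-equilibrium} if each follower's effective gain is at least $e^{-\varepsilon}$ times its largest one.

\subsection{The hierarchical game}

Call $x$ \emph{stabilizing} if the followers have a Nash equilibrium at $x$. A \emph{Stackelberg equilibrium} is a pair $(x,s)$ that maximizes $u_0(x,s)$ among pairs in which $s$ is a Nash equilibrium at $x$. This is the optimistic convention with pure follower strategies \cite{denittis}. The admissible pairs form a compact set and $u_0$ is continuous. Hence a Stackelberg equilibrium exists exactly when some vector is stabilizing.

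Throughout, $C$ and $c$ are positive constants that depend only on $K,L,P,f$ and may change from line to line. We take $n$ large in terms of the same quantities. Logarithms are natural.

\section{Small-Area Dense Network Model}

Our main result says that a stabilizing vector lies very close to any vector the leader has in mind.

\begin{prop}\label{prop:main}
Assume (A1)--(A2). Fix $x^0\in X$ and $0<\rho\le\min\{1,P\}$, independently of the fading. With probability at least
\[
1-\Lambda\Big(\frac1{n\rho}+\frac1{\sqrt n}\Big),\qquad
\Lambda=\exp\big(C(\log n)^{2/3}+CA\log\log n\big),
\]
the followers have a strict Nash equilibrium at some $x\in X$ with $\|x-x^0\|_\infty\le\rho$.
\end{prop}

If $A=o(\log n/\log\log n)$, then $\Lambda=n^{o(1)}$, and $\rho=\Lambda^2/n=n^{-1+o(1)}$ suffices with probability tending to one. The target $x^0$ may be a single-band vector, as in \cite{source}. The leader then keeps its band and puts vanishing power on the others.

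The reason is as follows. Near an approximate equilibrium, only $O(\log n)$ followers in a hotspot are close enough to a tie to matter. We show that they fit together exactly with probability at least $(\log n)^{-C}$, whatever the topology. A small change of $x$ replaces them with different followers and so gives the leader a fresh attempt. There is room for polynomially many attempts.

\begin{prop}\label{prop:stack}
Assume (A1)--(A2) and $A\le c\log n/\log\log n$, with $c$ sufficiently small. Put $\varepsilon=n^{-1/(4K)}$. With probability at least $1-n^{-1/10}$:
\begin{enumerate}
\item every point of $X$ is within $n^{-1/(3K)}$ of a stabilizing vector;
\item a Stackelberg equilibrium exists, and the leader's utility there is at least
\[
\sup_{x\in X}\ \min\{u_0(x,s):s\text{ is an $\varepsilon$-equilibrium at }x\}-\varepsilon .
\]
\end{enumerate}
\end{prop}

Thus any utility the leader can guarantee against nearly rational followers is available, up to $\varepsilon$, at an exact equilibrium.

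\section{Large-Area Dense Network Model}

The adjustment cannot be omitted, and it cannot serve an arbitrarily large area.

\begin{prop}\label{prop:limit}
Let $K=2$ and $\varepsilon>0$. There are constants $L$ and $P$ such that, for all large $n$, the following networks exist and satisfy (A1)--(A2).
\begin{enumerate}
\item For each $x^0\in X$, a network with one hotspot in which, with probability at least $1-\varepsilon$, no vector within $1/(n\log^3n)$ of $x^0$ is stabilizing.
\item For each $A\ge\log n$, a network with $A$ hotspots in which, with probability $1-O(1/n)$, no vector is stabilizing.
\end{enumerate}
\end{prop}

Part 1 shows that the exponent $-1$ above is optimal. It also separates hierarchical from simultaneous play. Suppose the macro user hears no small cell and has a unique best carrier. In the simultaneous game the macro cell must then play one fixed vector $x^0$, so a pure equilibrium can be absent with probability $1-\varepsilon$. As a leader in the same network, it obtains an exact equilibrium with high probability and loses only $n^{-1+o(1)}$ of its ideal utility.

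Part 2 and Prop.~\ref{prop:stack} give the scaling law. For these $K,L,P$, the number of hotspots that one macro cell can stabilize with high probability, regardless of topology, is $(\log n)^{1-o(1)}$.

\section{Computing the Equilibrium}

For worst-case gains, even the followers' problem is NP-hard. Take $K=2$, $P=1$, unit noise, $b=0$ and $h^2=0$, and let $h^1$ be the adjacency matrix of a digraph. Put $g_i^2=\gamma^*/2$ and $g_i^1=(1+\frac1{2n})\gamma^*/2$. Every follower transmits at peak power, and prefers carrier 1 exactly when no out-neighbor uses it. The equilibria are the kernels of the digraph, whose existence is NP-complete to decide \cite{gj}. Fading removes this difficulty.

\begin{prop}\label{prop:algo}
Assume (A1)--(A2), $A\le n$ and $0<\varepsilon<1$. There is a randomized algorithm using $(n/\varepsilon)^C$ real arithmetic operations and evaluations of $\log$ and $f$ with the following guarantee. With probability at least $1-1/n$ over the fading and its own choices, it decides whether a Stackelberg equilibrium exists. If one does, it returns a vector $x$ and an exact Nash equilibrium $s$ at $x$ such that $u_0(x,s)$ is within $\varepsilon$ of the Stackelberg utility.
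\end{prop}

\section{Conclusion}

We have shown that, under Rayleigh fading, a macro cell can give exact equilibria to dense hotspots with arbitrary co-tier gains of size $O(1/n)$, at vanishing cost to itself. The number of hotspots for which this is guaranteed is logarithmic in their size, up to a factor $\log\log n$ that we have not removed. The results are asymptotic, and we have made no attempt to obtain practical constants. They do not cover interference between a growing number of hotspots, and they do not assert that distributed best-response dynamics reach the equilibrium.

\appendix

We first prove six lemmas about a single hotspot. Put $m=\log n$. The largest macro-to-small-cell gain $b_{\max}$ in a hotspot exceeds $m^2$ with probability at most $nKe^{-m^2/L}$.

We use McDiarmid's inequality \cite{mcd}. If changing one of $N$ independent variables changes a function $F$ by at most $a$, then $\Pr(|F-\E F|>t)\le2e^{-2t^2/(Na^2)}$. In particular $\operatorname{Var}F\le Na^2$.

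Define the \emph{costs} $c_i^k(s)=n\log(I_i^k/g_i^k)$, computed at the powers $p(s)$. For $y\in\mathbb R^K$, the \emph{margin} of carrier $k$ is $\min_{l\ne k}y^l-y^k$. The largest margin is $\gap(y)$, the difference between the two smallest entries. Margins change by at most twice the sup-norm change in $y$. The margin of follower $i$ in $s$ is that of $s_i$ in $c_i(s)$. Let $W(s)$ be the least $w\ge0$ such that all margins are at least $-w$, and let $D_w(s)$ be the set of followers with margin at most $w$. So $s$ is an equilibrium exactly when $W(s)=0$.

\subsection{Counting approximate equilibria}

In the first lemma we also allow $s_i=0$, meaning that follower $i$ is silent.

\begin{lemma}\label{lem:lip}
The powers $p(s)$ exist and are unique. For two configurations $(s,g,x)$ and $(s',g',x')$ with the same $b$, and all $i,k$,
\[
|\log I_i^k-\log I_i'^k|\le\frac Cn\Big(\#\{j:s_j\ne s_j'\}+\|\log g-\log g'\|_1\Big)+Cb_{\max}\|x-x'\|_\infty .
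\]
\end{lemma}

\begin{IEEEproof}
Iterating the monotone map \eqref{eq:power} from zero gives a solution. Take any solutions for the two configurations. Let $\Delta$ be the largest left side, and let $r$ be the right side with $C=1$. The map $t\mapsto\min\{P,e^t\}$ is $P$-Lipschitz, so when $s_j=s_j'=k$,
\[
p_j'^k\le e^\Delta p_j^k+P|\log g_j^k-\log g_j'^k|.
\]
The co-tier term is at most a fraction $\kappa=L^2P/(1+L^2P)$ of $I_i^k$. Hence $I_i'^k/I_i^k\le1+\kappa(e^\Delta-1)+Cr$. The same holds with the configurations exchanged, so $(1-\kappa)(e^\Delta-1)\le Cr$. This gives the bound, and $r=0$ gives uniqueness.
\end{IEEEproof}

\begin{lemma}\label{lem:count}
Fix $x$ and $b$. With probability at least $1-n^{-2K-3}$ over $g$, for all $w\ge0$:
\begin{itemize}
\item[(R1)] at most $e^{C(w+m)}$ assignments have $W(s)\le w$;
\item[(R2)] each of them has $|D_w(s)|\le C(w+m)$.
\end{itemize}
\end{lemma}

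We call the hotspot \emph{regular at $x$} when these properties hold.

\begin{IEEEproof}
We prove that
\begin{equation}\label{eq:moment}
\E\sum_s\one\{W(s)\le w\}\,2^{|D_w(s)|}\le n^Ce^{3Kw}.
\end{equation}
By Markov's inequality, with the stated probability the sum is then at most $n^{C+2K+3}e^{(3K+1)w}$ for all integers $w\ge1$. Both properties follow.

For a fixed interference vector $I$, the index and value of the largest effective gain have the probability density
\[
q(k,v\mid I)=I^ke^{-vI^k}\prod_{l\ne k}(1-e^{-vI^l}).
\]
For $z=(s_i,v_i)_{i\le n}$, let $I_i(z)$ be the interference when each $j$ sends $\min\{P,\gamma^*/v_j\}$ on carrier $s_j$. Fix $s$. By Lemma~\ref{lem:lip}, the substitution $g_i^{s_i}=v_iI_i^{s_i}(z)$ is a bijection of $(0,\infty)^n$. It is locally Lipschitz, with Jacobian entries $I_i^{s_i}(\delta_{ij}-v_iB_{ij}/v_j)$ almost everywhere. Here $B_{ij}=h_{ij}^{s_i}p_j^{s_i}/(nI_i^{s_i})$ if $j$ is below peak power, and $B_{ij}=0$ otherwise. The matrix $B$ is nonnegative with row sums at most $\kappa$, so
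\[
0<\det(\mathrm{Id}-B)=\exp\Big(-\sum_{r\ge1}\operatorname{tr}(B^r)/r\Big)\le1 .
\]
The Jacobian determinant is therefore at most $\prod_iI_i^{s_i}$.

The unused gains do not affect the powers. Given the used gains, the margins are independent, and that of $i$ is at least $-w$ with probability $G_i(w)=\prod_{l\ne s_i}(1-\exp(-e^{w/n}v_iI_i^l))$. Concavity of $1-e^{-t}$ gives $G_i(w)\le e^{Kw/n}G_i(0)$ and $G_i(-w)\ge e^{-Kw/n}G_i(0)$. Follower $i$ thus contributes the factor $2G_i(w)-G_i(-w)\le e^{3Kw/n}G_i(0)$. So \eqref{eq:moment} follows from
\begin{equation}\label{eq:self}
\int\prod_iq(z_i\mid I_i(z))\,dz\le n^C,
\end{equation}
where the integral includes the sum over $s$.

Order the followers uniformly at random. If $i$ has $r\ge1$ predecessors, put
\[
\hat I_i^k=\nu_i^k+b_i^kx^k+\frac{n-1}{nr}\sum_{j\text{ before }i}h_{ij}^kp_j^k .
\]
If $r=0$, omit the last term. For every order, $\int\prod_iq(z_i\mid\hat I_i)\,dz=1$, as one sees by integrating from the last follower to the first.

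Now fix $z$. Given that $i$ has $r\ge1$ predecessors, $\hat I_i^k$ has mean $I_i^k$ and variance at most $(LP)^2/r$. The function $\log q$ is a sum of functions of the single coordinates $I^l$, each with second derivative in $[-(I^l)^{-2},0]$. All arguments are at least $1/L$. By Taylor's theorem, the conditional mean of $\log q(z_i\mid\hat I_i)$ is at least $\log q(z_i\mid I_i)-C/r$. For $r=0$ the loss is at most $C$, because $q/\prod_lI^l$ decreases in each $I^l$ and $1\le I_i^l/\hat I_i^l\le C$. Since $r$ is uniform on $\{0,\dots,n-1\}$, the total loss is at most $C\log n$. Jensen's inequality gives
\[
\prod_iq(z_i\mid I_i)\le n^C\,\E_{\rm order}\prod_iq(z_i\mid\hat I_i),
\]
and integration proves \eqref{eq:self}.
\end{IEEEproof}

For $B,\ell\ge1$, call $s$ \emph{$(B,\ell)$-tame} if $W(s)\le1$ and $|D_w(s)|\le B(w+\ell)$ for all $w\ge0$. The next lemma holds for all values of the gains. Its constants may depend on $B$.

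\begin{lemma}\label{lem:list}
Given a power profile $\hat p$ and $\Delta\ge1$, a polynomial-time random procedure outputs one assignment. Each $(B,\ell)$-tame $s$ with $\|p(s)-\hat p\|_1\le\Delta$ is the output with probability at least $\Delta^{-C}e^{-C\ell}$. In particular, there are at most $\Delta^Ce^{C\ell}$ such assignments.
\end{lemma}

\begin{IEEEproof}
Fix such an $s$, with powers $p$ and interference $I$. We describe a stage that halves $\Delta$ with probability at least $c$. Let $\phi_i(k,J)$ be the power vector \eqref{eq:power} for carrier $k$ and interference vector $J$. It is $LP$-Lipschitz in $J\in[1/L,\infty)^K$.

Compute the interference $\hat I$ generated by $\hat p$. Its entries are within $L\Delta/n$ of those of $I$, so its costs are within $L^2\Delta$ of $c(s)$. Let $R$ be the set of followers whose gap under $\hat I$ is at most $(2L^2+1)\Delta$. For $i\notin R$, the best carrier under $\hat I$ must be $s_i$, since $W(s)\le1$. Also $R\subseteq D_{C\Delta}(s)$, so $|R|\le C(\Delta+\ell)$.

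Let $C_*\ge2$ be a constant chosen below. If $\Delta\le C_*\ell$, guess the carriers on $R$ uniformly and stop. The guess is correct with probability at least $e^{-C\ell}$.

Otherwise $|R|\le C\Delta$, with a constant independent of $C_*$. For $i\in R$ put $\tilde p_i=0$ and $a_i=1$. For $i\notin R$ put $\tilde p_i=\phi_i(s_i,\hat I_i)$ and $a_i=\Delta/n$. Then $z_i=(p_i-\tilde p_i)/a_i\in[-C,C]^K$ and $a=\sum_ia_i\le C\Delta$. For a small constant $\eta$, draw $r=\lceil\eta^{-2}\rceil$ independent indices $j_1,\dots,j_r$ with probabilities $a_j/a$. For each one, guess the grid point $\hat z_t$ nearest to $z_{j_t}$ in a grid of mesh $\eta$. All guesses are correct with a constant probability that does not depend on the sample. Condition on this event, and put
\[
J_i^k=\max\Big\{\frac1L,\ I_i^k(\tilde p)+\frac a{nr}\sum_{t\le r}h_{ij_t}^k\hat z_t^k\Big\}.
\]
Before rounding and truncation, this is an unbiased estimate of $I_i^k$ with standard deviation at most $C\Delta/(n\sqrt r)$. Hence $e_i=\|J_i-I_i\|_\infty$ has mean at most $C\eta\Delta/n$.

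The new profile is $\hat p_i=\phi_i(k_i,J_i)$, where $k_i=s_i$ outside $R$ and $k_i$ is a best carrier under $J_i$ on $R$. If $k_i\ne s_i$, the margin of $i$ in $s$ is at most $2Lne_i$. Then either $i\in D_{\sqrt\eta\Delta}(s)$ or $e_i>\sqrt\eta\Delta/(2Ln)$. By tameness and Markov's inequality, the expected number of wrong carriers is at most $B(\sqrt\eta\Delta+\ell)+C\sqrt\eta|R|$. Therefore
\[
\E\|\hat p-p\|_1\le C\sqrt\eta\,\Delta+C\ell\le\Delta/4
\]
for small $\eta$ and large $C_*$. With conditional probability at least $1/2$, the new error is at most $\Delta/2$. The procedure stops after at most $\log_2\Delta$ such stages.
\end{IEEEproof}

\subsection{One attempt at an exact equilibrium}

Let $\xi_i^k$ be independent auxiliary variables with density $\omega(t)\propto(1-t^2)^{12}$ on $(-1,1)$. The \emph{perturbed gains} are $g_i^ke^{m\xi_i^k/n}$. Write $c(s;\xi)$ for their costs, and put $\bar c(s)=\E_\xi c(s;\xi)$. Lemma~\ref{lem:lip} gives three facts, valid for all gains.
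\begin{itemize}
\item[(F1)] Both $c(s;\xi)$ and $\bar c(s)$ are within $Cm$ of $c(s)$ in sup-norm.
\item[(F2)] If one follower changes carrier or falls silent, each entry of $c(s)$ and of $\bar c(s)$ changes by at most $C$.
\item[(F3)] $\Pr_\xi\big(|c_i^k(s;\xi)+m\xi_i^k-\bar c_i^k(s)|>1/4\big)\le2e^{-cn/m^2}$.
\end{itemize}
For (F3), the quantity inside the absolute value is $n\log I_i^k$ minus its mean. Each of the $nK$ auxiliary variables changes it by at most $Cm/n$, so McDiarmid's inequality applies.

A \emph{forecast} is an array $y\in\mathbb R^{nK}$. It produces a random assignment $S=S(y,\xi)$ by $S_i=\arg\min_k(y_i^k-m\xi_i^k)$. The support of $S$ and the set of undecided followers are
\[
\Omega_y=\prod_i\{k:y_i^k<\min_ly_i^l+2m\},\qquad M_y=\{i:\gap(y_i)<2m\}.
\]
The \emph{error} of $y$ is $e(y)=\|y-\E\bar c(S)\|_\infty$. The \emph{score} of an assignment is
\[
V(s)=\inf\{e(y):s\in\Omega_y\}.
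\]
The score is finite, and it is measurable in the gains because it is an infimum of continuous functions. The map $y\mapsto\E\bar c(S)$ is bounded and continuous, so it has a fixed point by Brouwer's theorem. Thus $\min_sV(s)=0$.

\begin{lemma}\label{lem:forecast}
Suppose the hotspot is regular at $x$ and $e(y)\le u$. Then $|M_y|\le C(u+m)$. For every $s\in\Omega_y$, the quantities $\|\bar c(s)-y\|_\infty$, $\|c(s)-y\|_\infty$ and $W(s)$ are at most $C(u+m)$. Consequently, at most $e^{C(u+m)}$ assignments have $V(s)\le u$.
\end{lemma}

\begin{IEEEproof}
By (F2), McDiarmid's inequality and a union bound over $nK$ entries, some $s\in\Omega_y$ has $\|\bar c(s)-\E\bar c(S)\|_\infty\le C\sqrt{|M_y|m}$. By (F1), this $s$ has $W(s)\le w$ and $M_y\subseteq D_w(s)$ for $w=C(\sqrt{|M_y|m}+u+m)$. Property (R2) gives $|M_y|\le C(\sqrt{|M_y|m}+u+m)$, and hence the first claim. By (F2), every $s\in\Omega_y$ has $\|\bar c(s)-\E\bar c(S)\|_\infty\le C|M_y|$. This gives the bounds on the costs. The bound on $W(s)$ follows because $s_i$ has margin greater than $-2m$ in $y_i$. The last claim follows from (R1).
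\end{IEEEproof}

\begin{lemma}\label{lem:attempt}
There are constants $C_0,C_1$ with the following property. Suppose the hotspot is regular at $x$ and $V(s^0)\le\sqrt m$. Put $R=D_{C_0m}(s^0)$. Then each $i\in R$ has two costs in $c_i(s^0)$ within $C_0m$ of each other. Moreover, there are events $G$ and $N$ such that:
\begin{enumerate}
\item $G$ depends only on $\xi_R=(\xi_i)_{i\in R}$, and $\Pr_\xi(G)\ge m^{-C_1}$;
\item $\Pr_\xi(N)\le e^{-\sqrt n}$;
\item on $G\setminus N$, the perturbed gains have a strict equilibrium at $x$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Choose $y$ with $s^0\in\Omega_y$ and $e(y)\le2\sqrt m$. By Lemma~\ref{lem:forecast} and (F1), we have $|M_y|\le Cm$ and $|\Omega_y|\le n^C$. Also $y$, $\bar c(s)$ and $c(s;\xi)$ are within $Cm$ of $c(s^0)$ for all $s\in\Omega_y$ and all $\xi$. We can therefore choose $C_0$ so that $W(s^0)\le C_0m$, $M_y\subseteq R$, and every follower outside $R$ has perturbed margin greater than $m$ in every $s\in\Omega_y$. Margins in $s^0$ on $R$ lie in $[-C_0m,C_0m]$, which proves the first assertion. By (R2), $|R|\le Cm$.

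Let $N$ be the event that the deviation in (F3) exceeds $1/4$ for some $s\in\Omega_y$ and some $i,k$. Let $G$ be the event that, for some $s\in\Omega_y$ and every $i\in R$, carrier $s_i$ has margin at least $1$ in $\bar c_i(s)-m\xi_i$. Claims 2 and 3 follow at once. It remains to bound $\Pr(G)$.

\emph{Step 1: a map into $G$.} Let $\zeta$ have the law of $\xi_R$. It determines $S=S(y,\zeta)$, since $M_y\subseteq R$. For $i\in R$ put
\[
d_i^k(s)=\frac{\bar c_i^k(s)-y_i^k+\one\{k=s_i\}}m,\qquad \Psi(\zeta)=\zeta+d(S).
\]
Then $\bar c_i^k(S)-m\Psi_i^k=y_i^k-m\zeta_i^k-\one\{k=S_i\}$. In this vector, carrier $S_i$ has margin
\begin{equation}\label{eq:plant}
1+\gap(y_i-m\zeta_i).
\end{equation}
So $\Psi(\zeta)$ satisfies the condition defining $G$. We have $|d_i^k(S)|\le C$, and the variance bound gives $\E\,d_i^k(S)^2\le C/m$.

Let $\mathcal A$ be the event that, for all $i\in R$, all $k$ and all integers $w\ge1$,
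\[
|\zeta_i^k|\le1-2m^{-1/4},\qquad |d_i^k(S)|\le m^{-1/4},\qquad
\#\{j\in R:\gap(y_j-m\zeta_j)\le w\}\le B(w+\log m).
\]
The first condition fails with probability at most $Cm\cdot m^{-13/4}$. The second fails with probability at most $Cme^{-c\sqrt m}$, by McDiarmid's inequality. The count in the third is a sum of independent indicators with total mean at most $|R|\cdot Cw/m\le Cw$. Its exponential moment is at most $e^{Cw}$, so the third condition fails with probability at most $\sum_{w\ge1}e^{Cw-B(w+\log m)}$. For a large constant $B$, we obtain $\Pr(\mathcal A^c)\le m^{-2}$.

\emph{Step 2: the map loses only a constant factor of density.} Put $\psi=\omega'/\omega$ and
\[
Y=\sum_{i\in R}\sum_k\Big(\psi(\zeta_i^k)\,d_i^k(S)-\frac{48\,d_i^k(S)^2}{(1-|\zeta_i^k|)^2}\Big).
\]
We have $|\psi(t)|\le24/(1-|t|)$ and $\psi'(t)\ge-24/(1-|t|)^2$. On $\mathcal A$, each shift is at most half the distance to the boundary of $(-1,1)$. Writing $\omega_R$ for the product density, Taylor's theorem gives $\omega_R(\Psi(\zeta))\ge e^Y\omega_R(\zeta)$ on $\mathcal A$.

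Replacing $S_i$ by $s_i^0$ changes $d_i^k(S)$ by at most $C/m$ and makes it independent of $\zeta_i$. Also $\E\psi(\zeta_i^k)=0$ and $\E(1-|\zeta_i^k|)^{-4}<\infty$. Each term of $Y$ thus has mean at least $-C/m$ and second moment at most $C$. Hence $\E Y\ge-C$ and $\E Y^2\le Cm^2$. The Cauchy--Schwarz inequality gives $\E[Y\mid\mathcal A]\ge-C$, and Jensen's inequality gives
\[
\int_{\mathcal A}\omega_R(\Psi(\zeta))\,d\zeta\ge c .
\]
The map $\Psi$ is a translation on each set $\{S=s\}$. So this integral equals $\E Z$, where $Z$ counts the $s\in\Omega_y$ for which $\xi_R-d(s)\in\mathcal A\cap\{S=s\}$.

\emph{Step 3: the map has few preimages.} We have $Z=0$ outside $G$, and $Z\le n^C$ always. Suppose $N$ does not occur, and let $s$ be counted by $Z$. By \eqref{eq:plant}, its perturbed margins on $R$ exceed the gaps of $y_i-m\zeta_i$, where $\zeta=\xi_R-d(s)\in\mathcal A$. Outside $R$ they exceed $m$. For $w\le m$, at most $C(w+\log m)$ perturbed margins are therefore at most $w$. For $w>m$, the followers concerned lie in $R\cup D_{w+Cm}(s^0)$, which has at most $Cw$ elements by (R2).

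So $s$ is $(C,\log m)$-tame for the perturbed gains. It differs from $s^0$ in at most $Cm$ places. By Lemma~\ref{lem:lip}, the perturbed powers of $s$ and $s^0$ are within $Cm$ in $\ell_1$. Lemma~\ref{lem:list} now gives $Z\le m^C$ outside $N$. Hence $c\le\E Z\le m^C\Pr(G)+n^Ce^{-\sqrt n}$, which proves claim 1.
\end{IEEEproof}

\subsection{Different attempts involve different followers}

\begin{lemma}\label{lem:ties}
Let $0<\tau\le1$, and let $x,x'\in X$ have positive entries with
\begin{equation}\label{eq:det}
|x^lx'^k-x^kx'^l|\ge\frac\tau4\max\{x^k,x^l\}\qquad(k\ne l).
\end{equation}
Fix $a,a'\in[1/L,L+LP]^K$ and $\delta>0$. Let $(g,b)$ be one follower's gains. The probability that two of the numbers $\log((a^k+b^kx^k)/g^k)$ are within $\delta$, and that two of the numbers $\log((a'^k+b^kx'^k)/g^k)$ are also within $\delta$, is at most $Cm^6\delta^2/\tau+n^{-3}$.
\end{lemma}

\begin{IEEEproof}
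The variables $\log g^k$ are independent with densities at most $1$. If the two near-ties involve different pairs of carriers, one carrier of the second pair is absent from the first. Integrating its gain first bounds the probability by $4\delta^2$.

Suppose both involve the pair $k,l$. At a total cost of $n^{-3}$, assume that all entries of $b$ are at most $m^2$. Given $b$, the first near-tie has probability at most $2\delta$. Put
\[
r_k=\frac{a'^k+b^kx'^k}{a^k+b^kx^k},\qquad \eta_k=x'^ka^k-x^ka'^k .
\]
The two near-ties imply $|\log r_k-\log r_l|\le2\delta$, and hence $|r_k-r_l|\le\theta:=Cm^2\delta$. We show that this last event has probability at most $Cm^4\theta/\tau$. The bound is trivial unless $P\theta\le\tau/8$.

We have $x'^k-x^kr_k=\eta_k/(a^k+b^kx^k)$ and
\[
x^lx'^k-x^kx'^l=x^l(x'^k-x^kr_k)-x^k(x'^l-x^lr_l)+x^kx^l(r_k-r_l).
\]
So \eqref{eq:det} gives $\tau/4\le L|\eta_k|+L|\eta_l|+P|r_k-r_l|$. If the event is nonempty, one of the two deterministic numbers $|\eta_k|,|\eta_l|$ is at least $c\tau$, say the first. Then $r_k$ is monotone in $b^k\in[0,m^2]$, with slope of absolute value $|\eta_k|/(a^k+b^kx^k)^2\ge c\tau/m^4$. The density of $b^k$ is at most $L$, so conditioning on $b^l$ proves the bound. Finally, sum over the pairs of carriers.
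\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:main}}

\begin{IEEEproof}
Put $T=\lceil m^{C_1A+1}\rceil$ and $\beta=m^{2/3}$. We may assume $T\le n$, since otherwise the claimed bound is trivial. In particular $A\le n$.

\emph{Step 1: trial vectors.} Let $z$ be the projection of $x^0$ onto $[\rho/2,P-\rho/2]^K$. Choose $v^k\in\{1,4,\dots,4^{K-1}\}$ successively so that any two of the ratios $z^k/v^k$ differ by a factor of at least $2$. This is possible because each earlier ratio excludes at most one value. Put
\[
\tau=\frac{\rho}{4^KT},\qquad x_t=z+t\tau v\quad(0\le t<T).
\]
These vectors lie in $X$, are within $\rho$ of $x^0$, and satisfy $x_t^k\le2z^k$. For $t\ne t'$ and $k\ne l$,
\[
|x_t^lx_{t'}^k-x_t^kx_{t'}^l|\ge\tau|z^lv^k-z^kv^l|\ge\frac\tau2\max\{z^k,z^l\}.
\]
So every pair of trial vectors satisfies \eqref{eq:det}.

\emph{Step 2: selection.} Given the gains, independently for each hotspot and each $t$, draw an assignment from the distribution $\pi_t(s)\propto e^{-\beta V(s)}$. The score is computed at $x_t$. The normalizing sum is at least $1$, because $\min V=0$. If the hotspot is regular at $x_t$, Lemma~\ref{lem:forecast} gives
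\[
\pi_t(V>\sqrt m)\le\sum_{j\ge\lfloor\sqrt m\rfloor}e^{-\beta j+C(j+1+m)}\le e^{-cm^{7/6}}.
\]
With probability at least $1-2/n$, Lemma~\ref{lem:attempt} therefore applies to all $AT$ selections.

\emph{Step 3: the selection depends little on any one follower.} Fix $i$ and $t$. Define $V^{-i}$ and $\pi_t^{-i}$ in the same way for the other followers of the hotspot, with $i$ silent. They do not depend on $(g_i,b_i)$. We claim that
\[
V(s)\ge V^{-i}(s_{-i})-C,\qquad \min_{s_i}V(s_i,s_{-i})\le V^{-i}(s_{-i})+C .
\]
For the first inequality, delete the entry $y_i$ from a forecast. For the second, extend a forecast $y_{-i}$ by $y_i=\E\bar c_i(0,S_{-i})$, and let $s_i$ minimize $y_i$. In both cases (F2) shows that the error grows by at most $C$. It follows that
\begin{equation}\label{eq:dp}
\pi_t(s)\le e^{2C\beta}\,\pi_t^{-i}(s_{-i}).
\end{equation}

Now fix $t\ne t'$. Consider the event that $i$ has two costs within $C_0m$ in the selection at $x_t$ and also in the selection at $x_{t'}$. By (F2), both near-ties persist, with tolerance $Cm$, when $i$ is silenced. By \eqref{eq:dp}, at the cost of a factor $K^2e^{4C\beta}$ we may draw the other followers' carriers from $\pi_t^{-i}$ and $\pi_{t'}^{-i}$. The noise and co-tier interference at the silent follower are then independent of $(g_i,b_i)$. Lemma~\ref{lem:ties} with $\delta=Cm/n$ bounds the probability of the event by $e^{C\beta}/(n^2\tau)$.

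Sum over the $An$ followers and all pairs $t,t'$. Together with Step 2, this shows that, except with probability $2/n+AT^3e^{C\beta}/(n\rho)$, Lemma~\ref{lem:attempt} applies to every selection and its $AT$ sets $R$ are pairwise disjoint.

\emph{Step 4: sprinkling.} Fix gains and selections with these properties, and draw $\xi$. The $AT$ events $G$ depend on disjoint sets of variables, so they are independent. The probability that no $t$ has $G$ occurring in all hotspots is at most
\[
(1-m^{-C_1A})^T\le e^{-m}=1/n .
\]
The events $N$ have total probability at most $ATe^{-\sqrt n}\le1/n$. Outside these failures, the perturbed network has a strict equilibrium at some $x_t$.

It remains to compare the perturbed and original laws. For $|a|\le1$, the relative entropy of the exponential law of mean $e^a$ with respect to that of mean $1$ is $e^a-1-a\le a^2$. By convexity and independence, the perturbed gains have relative entropy at most $AnK(m/n)^2$ with respect to the original gains. By Pinsker's inequality, the two laws are within $m\sqrt{AK/n}$ in total variation. The trial vectors are deterministic. So the original network has a strict equilibrium at one of them, except with probability
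\[
\frac{AT^3e^{C\beta}}{n\rho}+\frac4n+m\sqrt{\frac{AK}n}\le\Lambda\Big(\frac1{n\rho}+\frac1{\sqrt n}\Big).
\]
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:stack}}

\begin{IEEEproof}
Choose $c$ so that $\Lambda\le n^{1/20}$. Apply Prop.~\ref{prop:main} with $\rho=\frac12n^{-1/(3K)}$ at the $O(n^{1/3})$ points of a grid of mesh $\rho$. The total failure probability is $O(n^{-7/60})$. This gives part 1 and the existence of a Stackelberg equilibrium. We may also assume $b_{\max}\le m^2$ in every hotspot.

Given $x$, take a stabilizing $x'$ within $2\rho$ of it and an equilibrium $s$ at $x'$. By Lemma~\ref{lem:lip}, $s$ is a $Cm^2\rho$-equilibrium at $x$, and $|u_0(x,s)-u_0(x',s)|\le CAm^2\rho$. Both bounds are smaller than $\varepsilon$, and the pair $(x',s)$ is available to the leader.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:limit}}

\begin{IEEEproof}
We may assume $\varepsilon\le e^{-5}$. Consider a hotspot with $h_{ij}^1=H$ for $i\ne j$, $h_{ij}^2=0$, $\nu_i^1=\nu\in[1,2]$ and $\nu_i^2=1$. All $b_i^k$ have the same mean $\bar b\le1/P$. We choose $H$, then $P$, then $\bar b$, so that for large $n$ and every $x\in X$,
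\begin{equation}\label{eq:avg}
\int_1^2\Pr(\text{some $s$ has $W(s)\le1$ at }x)\,d\nu\le\varepsilon/2 .
\end{equation}
We then take $L=\max\{2,H,1/\bar b\}$.

Put $\Gamma=\gamma^*H$ and $\beta_i^k=b_i^kx^k$. Identify an assignment with the set $S$ of followers on carrier 1, and put $J=\nu+\frac Hn\sum_{j\in S}p_j^1\in[1,2+HP]$. Solving \eqref{eq:power} for $i\in S$ gives
\[
p_i^1=p_i(J):=\min\Big\{P,\frac{\gamma^*(J+\beta_i^1)}{g_i^1+\Gamma/n}\Big\},\qquad
\nu=J-\Phi_S(J),\qquad \Phi_S(J)=\frac Hn\sum_{i\in S}p_i(J).
\]
In particular, $I_i^1/g_i^1\ge(J+\beta_i^1)/(g_i^1+\Gamma/n)$ on $S$. Put $t_i=g_i^2(J+\beta_i^1)/(1+\beta_i^2)$. If $W\le1$, then
\[
g_i^1\ge e^{-1/n}t_i-\Gamma/n\quad(i\in S),\qquad g_i^1\le e^{1/n}t_i\quad(i\notin S).
\]
Call $S$ \emph{admissible at $J$} when these conditions hold. The change of variables $\nu=J-\Phi_S(J)$ bounds the left side of \eqref{eq:avg} by
\begin{equation}\label{eq:J}
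\int_1^{2+HP}\E\sum_{S\text{ admissible}}|1-\Phi_S'(J)|\,\one\{J-\Phi_S(J)\in[1,2]\}\,dJ .
\end{equation}

Fix $J$. Call $i$ \emph{free} if it satisfies both inequalities. Since $\E e^{-t_i/2}\le4/J$, for large $n$ this has probability at most
\[
\frac1n+\frac{2\Gamma}n\E e^{-t_i/2}\le\frac{1+8\Gamma/J}n .
\]
The number $Q$ of admissible sets is $2$ raised to the number of free followers. By independence, $\E Q\le e^{1+8\Gamma/J}$ and $\E Q^2\le e^{3+24\Gamma}$. Each admissible set differs from $S_0=\{i:g_i^1\ge t_i\}$ only in free followers.

Both $\Phi_{S_0}(J)$ and $J\Phi_{S_0}'(J)$, with the set held fixed in the derivative, are averages of $n$ independent terms in $[0,HP]$. Their means are continuous in $J$, $1/n$ and $\bar bx$, including at $1/n=0$ and $\bar bx=0$. At these zero values, both means increase as $P\to\infty$ to
\[
\varphi(J)=\Gamma J\int_0^\infty\frac{e^{-g}(1-e^{-g/J})}g\,dg=\Gamma J\log(1+1/J)\in\Big[\Gamma\Big(1-\frac1{2J}\Big),\Gamma\Big].
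\]
By Dini's theorem, the convergence is uniform on $[1,2\Gamma]$. Choose $P$ large and then $\bar b$ small. For large $n$, both means are then at most $\Gamma+1$ on $[1,2+HP]$, and within $1/2$ of $\varphi(J)$ on $[1,2\Gamma]$.

Apply Chebyshev's inequality to the two averages, and Markov's inequality to the number of free followers. With probability $1-o(1)$, uniformly in $x$ and $J$, every admissible $S$ has $\Phi_S(J)\le\Gamma+2$. If $J\le2\Gamma$, it also has both $\Phi_S(J)$ and $J\Phi_S'(J)$ within $1$ of $\varphi(J)$. The exceptional event contributes $o(1)$ to \eqref{eq:J}, because $\Phi_S'$ and $\E Q^2$ are bounded.

Outside that event, suppose $\Gamma\ge4$ and $J-\Phi_S(J)\in[1,2]$. Then $J\le\Gamma+4\le2\Gamma$, and so $J\ge\varphi(J)$. This gives first $J\ge\Gamma/2$ and then $J\ge\Gamma-1$. Also $|J-J\Phi_S'(J)|\le4$, so $|1-\Phi_S'(J)|\le8/\Gamma$. Thus \eqref{eq:J} is at most $40e^{17}/\Gamma+o(1)$. Taking $H$ large proves \eqref{eq:avg}.

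Finally, suppose $b_{\max}\le m^2$. By Lemma~\ref{lem:lip}, an equilibrium at a vector within $1/(nm^3)$ of $x$ has $W\le1$ at $x$. For part 1, take $x=x^0$ and choose $\nu$ so that the integrand in \eqref{eq:avg} is at most $\varepsilon/2$. For part 2, draw $\nu$ uniformly and independently for each of the first $\lceil m\rceil$ hotspots. At any given $x$, all of them have an assignment with $W\le1$ with probability at most $e^{-5m}=n^{-5}$. A grid of mesh $n^{-2}$ has $O(n^4)$ points, so a stabilizing vector exists with probability $O(1/n)$. Some fixed choice of the noise levels achieves the same bound.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:algo}}

\begin{IEEEproof}
Take a grid of mesh $n^{-2}$ in $X$. With probability $1-O(n^{-2})$, every hotspot has $b_{\max}\le m^2$ and is regular at every grid point. An equilibrium of a hotspot at any $x\in X$ then has $W\le1$ at the nearest grid point, by Lemma~\ref{lem:lip}. By (R2), it is $(C,m)$-tame there.

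Run the procedure of Lemma~\ref{lem:list} with $\hat p=0$ and $\Delta=nP$, repeating it $n^C$ times for each hotspot and grid point. There are polynomially many tame assignments, and each run finds a given one with inverse polynomial probability. So with probability $1-O(n^{-2})$ the resulting lists contain every assignment that is an equilibrium of its hotspot at some $x$.

Fix a listed assignment. Its powers on carrier $k$ depend only on $x^k$ and are nondecreasing in it. Since $b_i^k>0$, each follower is at peak power on a half-line of values of $x^k$. We trace the powers by decreasing $x^k$ from infinity, through at most $n$ breakpoints. Between breakpoints, the powers below the peak solve a linear system $p=a+Bp$ with $a,p>0$ and $B\ge0$. The spectral radius of $B$ is then below $1$, so the system is nonsingular. Hence $X$ splits into at most $(n+1)^K$ boxes on which all interference terms are affine in $x$. On each box, the equilibrium conditions $I_i^{s_i}g_i^l\le I_i^lg_i^{s_i}$ are linear inequalities.

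Collect the hyperplanes of all these boxes and inequalities. Add those of a grid of mesh $\varepsilon/(CAm^2)$, including the faces of $X$. Enumerate the points of $X$ determined by $K$ of these hyperplanes. There are at most $(n/\varepsilon)^C$ of them.

Let $(x^*,s^*)$ be a Stackelberg equilibrium. Consider the vectors in the same grid cube and the same boxes as $x^*$ at which $s^*$ remains an equilibrium. They form a nonempty polytope. Any vertex $x$ of this polytope has been enumerated, and $u_0(x,s^*)\ge u_0(x^*,s^*)-\varepsilon/2$ by Lemma~\ref{lem:lip}.

At each enumerated point, keep the listed assignments that are exact equilibria of their hotspots. Round their contributions to the macro user's interference down to multiples of $\varepsilon/(CA)$. Sums of these vectors take at most $(CA^2/\varepsilon)^K$ values. Dynamic programming over the hotspots finds one combination for each attainable sum. Combinations with equal rounded sums give the leader utilities within $\varepsilon/2$. Return the best combination found. If no combination is found at any point, no Stackelberg equilibrium exists.
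\end{IEEEproof}

\end{document}
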